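# The Optimal Thrust Level for Orbit Insertion Need Not Be Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

A planar minimum-fuel insertion is considered for an upper stage that burns once, at a freely chosen constant thrust. Cerf reduced this problem to two unknowns by means of a closed-loop pitch law. We determine how far that solution can be improved for shallow missions. These have a small initial climb angle of order $\eta$, a target perigee in an explicit range within $O(\eta^2)$ of the ignition altitude, and an altitude floor slightly below ignition. Their initial and perigee speeds lie on either side of the circular speed, with a mean not exceeding it.

For such missions the final mass has two peaks in the thrust level, separated by a valley of depth at least of order $\eta^2$. Cerf's equations have a solution at each peak. Choosing the lower peak loses order $\eta^4$, and the pitch law itself loses exactly order $\eta^6$. Under an explicit condition, met whenever the two speeds are close, some target has two distinct globally optimal thrust levels. Finally, in Cerf's own example, a level between 462 and 514 kN is proved to deliver slightly more mass than the published optimum at 131 kN.

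## 1. Introduction

The thrust of an upper stage is fixed early in the design of a launcher, and it is usually selected for one reference mission. The designer needs to know whether a computed level is the best one, and whether a very different engine could do as well.

Cerf [1] optimizes a constant thrust level together with the steering. From the Pontryagin Maximum Principle (PMP) he derives a closed-loop pitch law, which leaves the thrust level and the final time as the only unknowns. For a geostationary transfer orbit (GTO) he obtains 131 kN, and a sweep from 100 to 230 kN supports this value. The approach is extended to other thrust profiles in [2] and presented again in [3].

Three earlier lines of work bear on the question.

- The law of [1] is derived from an identically zero switching function, as on Lawden's intermediate-thrust arcs [4]. The optimality of such arcs is examined in [5], and their occurrence in [6].
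- For circle-to-circle transfers, the cost has been charted against the thrust level [7].
- Long low-thrust transfers are known to have several local solutions, distinguished by their number of revolutions [8].

The switching function is set to zero in [1] by applying Bellman's principle to the thrust level, between Eqs. (10) and (11) of that paper. This step is not valid, because changing the level on the tail of a trajectory destroys the constancy of the thrust. We know of no earlier result that gives the resulting loss or settles whether the optimal level is unique.

This paper answers both questions for the shallow planar missions with an altitude floor defined in §2.2. Their initial climb angle is proportional to a small parameter $\eta$.

- A lower bound, valid for every steering, confines the efficient thrust levels to the vicinity of two explicit values (Theorem 1). Each value carries a peak of the final mass (Theorem 2). Both burns last a small fraction of a revolution.
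- The equations of [1] have a solution at each peak. Its cost exceeds the best cost at that peak by $d\eta^6+O(\eta^8)$, with an explicit $d>0$ (Theorem 3).
- Under an explicit condition, the peaks are exactly level for some target, so the globally optimal thrust jumps as the perigee varies (Theorem 4). The ratio of the two optimal levels can be arbitrarily close to $(7+3\sqrt5)/2\approx6.85$.

The main tool is a Jacobi integral. Bounding a velocity increment by such an integral is an idea used by Sweetser [9] for Earth–Moon transfers. Its velocity gradient has the classical form of the primer vector for prescribed energy and angular momentum [4], [2, Eq. (32)].

Section §2 contains the analysis, where each theorem concludes the subsection that proves it. Section §3 treats the GTO example of [1] without any asymptotics and improves on its published optimum (Theorem 5).

## 2. Problem Formulation and Analysis

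### 2.1 Optimal Control Problem

The units make the gravitational constant and a reference radius equal to 1. The planar motion obeys

$$\dot{\vec r}=\vec v,\qquad \dot{\vec v}=\vec g+\frac Tm\vec u,\qquad \dot m=-\frac Tc,\qquad \vec g=-\frac{\vec r}{r^3}. \tag{1}$$

The exhaust velocity $c$ and the initial state are given. A *transfer* is a constant $T>0$, a measurable unit vector $\vec u(t)$ and a final time at which the energy $E$ and the angular momentum $h$ take prescribed values. This fixes the apogee, the perigee and the sense of motion.

The accumulated velocity increment $s$ serves as independent variable, and a prime denotes $d/ds$:

$$s=c\ln\frac{m_0}{m},\qquad dt=\varepsilon\,\omega\,ds,\qquad \varepsilon=\frac{m_0}{T},\qquad \omega=e^{-s/c}. \tag{2}$$

The cost $V$ is the final value of $s$. Minimizing it maximizes the final mass.

Let $\vec e_t$ be the horizontal unit vector and let $\vec w=\vec v+r\vec e_t$. We denote by $S$ the modulus of $\vec w$ and by $\theta$ its angle above the horizontal. The thrust pitch is written $\theta+\alpha$. We also set

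$$Z^2=2E+2h+3,\qquad k=\frac{h+1}{Z},\qquad D=S^2-Z^2=(r-1)^2\Big(1+\frac2r\Big). \tag{3}$$

These variables are used only where $Z>0$. Prescribing $(E,h)$ is then the same as prescribing $(Z,k)$.

We differentiate $S\sin\theta=\dot r$ and $S\cos\theta=h/r+r$, and use $(E+h)'=\vec w\cdot\vec u$ and $h'=r\cos(\theta+\alpha)$. This gives the exact equations

$$\begin{cases}
r'=\varepsilon\omega S\sin\theta\\[2pt]
\theta'=\varepsilon\omega\Big[\dfrac{S\cos\theta}{r}-2+\Big(r-\dfrac1{r^2}\Big)\dfrac{\cos\theta}{S}\Big]+\dfrac{\sin\alpha}{S}\\[6pt]
Z'=\dfrac SZ\cos\alpha\\[6pt]
k'=\dfrac{r^2-1-kD/Z}{SZ}\cos\alpha-\dfrac{r\sin\theta\sin\alpha}{Z}.
\end{cases} \tag{4}$$

Let $L=Z_f-Z_0$ be the required increase of $Z$. Integrating the third equation yields

$$V=L+\frac{N^2}{2}-\int_0^V\Big(\frac SZ-1\Big)\cos\alpha\,ds,\qquad N^2=2\int_0^V(1-\cos\alpha)\,ds. \tag{5}$$

Note that $\int_0^V\sin^2\alpha\,ds\le N^2$.

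### 2.2 Shallow Missions

We fix $c>0$ and two speeds such that

$$0<v_0<1<v_f<\sqrt2,\qquad v_0+v_f\le2. \tag{6}$$

Put $Z_0=1+v_0$ and $Z_f=1+v_f$. The mission with parameters $(\eta,b)$ is

$$\text{start: } r=1,\ Z=Z_0,\ \theta=\eta;\qquad \text{target: } Z=Z_f,\ k=\cos\eta+2b\eta^2. \tag{7}$$

Initially $k=\cos\eta$, the speed is $v_0+O(\eta^2)$, and the flight path angle is $\eta Z_0/v_0+O(\eta^3)$. The target is an ellipse with perigee speed $v_f+O(\eta^2)$ and perigee radius

$$1+\eta^2\,\frac{Z_f(2b-1/2)}{Z_f-2}+O(\eta^4).$$

The parameter $b$ therefore selects the perigee. Throughout §2, transfers must also respect an altitude floor $r\ge1-\delta$, with $\delta>0$ small and independent of $\eta$.

With $\zeta=Z_0+s$, define

$$G=\int_0^s\omega(2-\zeta),\qquad A=\int_0^s\omega\zeta,\qquad B=\int_0^s\omega\zeta G,\qquad \langle f\rangle=\int_0^L\frac{f}{\zeta^2}\,ds. \tag{8}$$

Since $\omega$ decreases, $G(s)\ge\omega(2-Z_0)\int_0^s(2-\zeta)$, where $\omega(2-Z_0)$ is the value of $\omega$ at $\zeta=2$. By Eq. (6) this is positive for $0<s<L$. Hence $\langle B\rangle>0$.

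We let $b$ range over a compact interval $I\subset\big(0,\langle A\rangle^2/(4\langle B\rangle)\big)$. The equation

$$\lambda\langle A\rangle-\lambda^2\langle B\rangle=b \tag{9}$$

then has two simple roots $0<\lambda_1<\lambda_2$. To each root we attach

$$x_i=\lambda_iA-\lambda_i^2B,\qquad \varphi_i=1-\lambda_iG,\qquad Y_i=\tfrac32\langle x_i^2\rangle>0. \tag{10}$$

The thrust level of a transfer is measured by $\lambda=\varepsilon/\eta=m_0/(\eta T)$. Constants $C$ and $O(\cdot)$ terms depend only on $v_0,v_f,c$ and $I$.

### 2.3 Lower Bound at Any Thrust Level

**Efficient burns are short.** Consider any sequence of transfers with $\eta\to0$, $\delta\to0$ and $\limsup V\le L$. We claim that

$$\varepsilon\to0,\qquad V\to L,\qquad (r,\theta,Z-\zeta)\to(1,0,0)\ \text{uniformly}. \tag{11}$$

Let $W=\sqrt{2E+2/(1-\delta)}$. The floor gives $|\vec v|\le W$. Since $(W^2)'=2\vec v\cdot\vec u$, the function $W$ is 1-Lipschitz in $s$. Its end values tend to $v_0$ and $v_f=v_0+L$. It follows that $V\to L$, that $W-v_0-s\to0$ uniformly, and that

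$$\int_0^V\Big|\vec u-\frac{\vec v}{W}\Big|^2ds\le2\int_0^V(1-W')\,ds\to0. \tag{12}$$

Suppose that $\varepsilon$ stays away from zero along a subsequence. The acceleration $\Gamma=T/m$ is then bounded, and the flight time is bounded below. On some fixed time interval $[0,t_1]$ the state stays close enough to its initial value that $h^2/r^3-1/r^2\le-(1-v_0^2)/2$. On this interval

$$\ddot r\le-\frac{1-v_0^2}{2}+\frac{\Gamma}{W}\dot r+\Gamma\Big|\vec u-\frac{\vec v}{W}\Big|.$$

The time integral of the last term tends to zero by Eq. (12). An integrating factor gives $\dot r\le o(1)-g_1t$ for a fixed $g_1>0$. The floor is then violated at $t_1$. Therefore $\varepsilon\to0$.

The flight time now tends to zero, so the position converges uniformly to its initial value. Moreover

$$W\Big(\frac{\vec v}{W}\Big)'=\varepsilon\omega\vec g+\Big(\vec u-\frac{\vec v}{W}\Big)+(1-W')\frac{\vec v}{W}$$

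tends to zero in $L^1$. Thus $\vec v/W$ converges uniformly to the initial horizontal direction, and Eq. (11) follows.

Consequently there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$, $\eta$ is small and $V\le L+\eta^2$, then the quantities in Eq. (11) are as close to their limits as the estimates below require.

**Efficient burns nearly solve Eq. (9).** Take such a transfer and put $\rho=\varepsilon+\eta$. Eq. (4) gives $\theta=O(\rho+N)$ and $r-1=O(\varepsilon(\rho+N))$. Since $S/Z-1=O((r-1)^2)$, Eq. (5) becomes

$$V-L=\tfrac12N^2+O\big(\varepsilon^2(\rho+N)^2\big). \tag{13}$$

As $V-L\le\eta^2$ and $\varepsilon$ is small, we obtain $N\le C(\eta+\rho^2)\le C\rho$. Integrating the equations of Eq. (4) in turn gives

$$\begin{aligned}
Z&=\zeta+O(N^2+\rho^4),\\
\theta&=\eta-\varepsilon G+O(N+\rho^3),\\
r-1&=\varepsilon\eta A-\varepsilon^2B+O(\rho N+\rho^4),\\
\tfrac12\big(k(V)-k(0)\big)&=\varepsilon\eta\langle A\rangle-\varepsilon^2\langle B\rangle+O(\rho N+\rho^4).
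\end{aligned}$$

The last left-hand side equals $b\eta^2$. Because $\langle B\rangle>0$, this forces $\rho^2\le C(\rho\eta+\rho^3)$, and hence $\rho\le C\eta$. We are left with

$$|(\lambda-\lambda_1)(\lambda-\lambda_2)|\le C\Big(\frac N\eta+\eta^2\Big),\qquad V-L=\tfrac12N^2+O(\eta^4). \tag{14}$$

Eliminating $N$ gives the first result. It is trivial for the remaining transfers, which have $V>L+\eta^2$.

**Theorem 1.** *For the missions of §2.2 there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, all small $\eta>0$ and all $b\in I$, every transfer satisfies*

$$V\ge L+\eta^2\min\Big\{1,\frac{(\lambda-\lambda_1)^2(\lambda-\lambda_2)^2}{C}\Big\}-C\eta^4.$$

These assumptions remain in force in the rest of §2.

### 2.4 The Two Peaks

The midpoint $\bar\lambda=(\lambda_1+\lambda_2)/2$ does not depend on $b$. Let $V_1$ be the infimum of the cost over transfers with $\lambda<\bar\lambda$, and $V_2$ the infimum over those with $\lambda\ge\bar\lambda$.

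By Eq. (14), a transfer of class $i$ with $V\le L$ satisfies

$$N=O(\eta^2),\qquad V-L=O(\eta^4),\qquad \lambda-\lambda_i=O(\eta^2+N/\eta). \tag{15}$$

**Expansion of the cost.** We scale the variables by

$$r=1+\eta^2x,\qquad \theta=\eta\varphi,\qquad k=\cos\eta+2\eta^2\kappa,\qquad s=V\xi,\quad 0\le\xi\le1.$$

Let $\eta^4Y$ be the running integral of $(S/Z-1)\cos\alpha$, so that $V=L+N^2/2-\eta^4Y(1)$. Put $p=\sin\alpha$ and $q=1-\cos\alpha$. For $\Xi=(x,\varphi,Z,\kappa,Y)$, Eq. (4) takes the form

$$\frac{d\Xi}{d\xi}=V\Big[F_0(\Xi,V\xi,\lambda,\eta^2)+\frac p\eta F_1(\Xi,\eta^2)+qF_2(\Xi,\eta^2)\Big], \tag{16}$$

with $\Xi(0)=(0,1,Z_0,0,0)$. The $F_j$ are smooth functions of the displayed arguments. At $\eta=0$,

$$F_0=\Big(\lambda\omega Z\varphi,\ \lambda\omega\cdot(Z-2),\ 1,\ \frac{x}{Z^2},\ \frac{3x^2}{2Z^2}\Big),\qquad F_1=\Big(0,\ \frac1Z,\ 0,\ -\frac{\varphi}{2Z},\ 0\Big).$$

The system is affine in $(p/\eta,q)$. Its endpoint is therefore a smooth function of

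$$(\lambda,V,\eta^2,p/\eta,q)\in\mathbb R^3\times L^1\times L^1$$

near $(\lambda_i,L,0,0,0)$. No pointwise smallness of $\alpha$ is needed. At this base point $x=x_i$, $\varphi=\varphi_i$, $\kappa(1)=b$ and $Y(1)=Y_i$.

We next compute the first variations there. A small input $\pi(s)$ in place of $p/\eta$ produces

$$\Delta x(s_1)=\lambda_i\int_0^{s_1}\big(A(s_1)-A(s)\big)\frac{\pi(s)}{\zeta(s)}\,ds,$$

$$\Delta Y(1)=3\langle x_i\Delta x\rangle,\qquad \Delta\kappa(1)=\langle\Delta x\rangle-\int_0^L\frac{\varphi_i\pi}{2\zeta}\,ds.$$

The derivative of $\kappa(1)$ with respect to $\lambda$ is $\langle A-2\lambda_iB\rangle\ne0$. Set

$$\Lambda_i=\frac{3\langle x_i(A-2\lambda_iB)\rangle}{\langle A-2\lambda_iB\rangle}.$$

Then $Y(1)-\Lambda_i\kappa(1)$ is stationary in $\lambda$. Its variation with $\pi$ is $\int_0^La_i\pi\,ds$, where

$$\zeta(s)\,a_i(s)=\frac{\Lambda_i}{2}\varphi_i(s)+\lambda_i\int_s^L\frac{3x_i(s_1)-\Lambda_i}{\zeta(s_1)^2}\big(A(s_1)-A(s)\big)\,ds_1. \tag{17}$$

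We use the inner product $(f,g)=L\int_0^1fg\,d\xi$ and its norm, with limit functions such as $a_i$ evaluated at $s=L\xi$.

Apply Taylor's formula to $Y(1)-\Lambda_i\kappa(1)$ for a transfer satisfying Eq. (15). The quadratic remainder, and the terms linear in $V-L$ and $q$, are $O(\eta^4+N^2/\eta^2)$. Since $\kappa(1)=b$, we obtain

$$V=L-Y_i\eta^4-e_i\eta^6+\tfrac12N^2-\eta^3(a_i,p)+O(\eta^8+\eta^2N^2). \tag{18}$$

Here $e_i$ is the derivative of $Y(1)-\Lambda_i\kappa(1)$ with respect to $\eta^2$ at the base point. It does not depend on the transfer.

We have $N^2\ge(V/L)\|p\|^2$. Completing the square in Eq. (18) gives

$$V\ge U_i-C\eta^8,\qquad U_i=L-Y_i\eta^4-\big(e_i+\tfrac12\|a_i\|^2\big)\eta^6. \tag{19}$$

**Transfers attaining the bound.** Consider a steering law $\alpha=\eta^3a(\Xi,\xi,\eta^2)$ with $a$ smooth. Let $\bar a$ be its value along the base trajectory.

At $\eta=0$, the Jacobian of $(Z(1),\kappa(1))$ with respect to $(V,\lambda)$ is triangular. Its diagonal entries are $1$ and $\langle A-2\lambda_iB\rangle$. The implicit function theorem therefore provides an exact transfer with $\lambda=\lambda_i+O(\eta^2)$.

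This transfer has $r=1+O(\eta^2)$, so it clears the floor. It also has $N=O(\eta^3)$, so $V<L$. Eq. (18) applies and gives

$$V=U_i+\tfrac12\|\bar a-a_i\|^2\eta^6+O(\eta^8). \tag{20}$$

The choice $a=a_i$ shows that $V_i=U_i+O(\eta^8)$. Moreover, if a transfer of class $i$ has $V\le V_i+\eta^6$, then Eq. (18) gives $N=O(\eta^3)$. Hence $\lambda=\lambda_i+O(\eta^2)$.

**Existence of minimizers.** Along a minimizing sequence, $T$ and the final time stay in compact intervals. The trajectories stay in a compact set strictly above the floor. A subsequence converges to a trajectory of the same class and of cost $V_i$, whose control satisfies only $|\vec u|\le1$.

To restore $|\vec u|=1$, divide the flight into short time intervals. They are chosen so that no control can reach the floor within an interval from the state at its left end. Fix a unit vector $\vec e$. On each interval, maximize $\int\vec e\cdot\vec r\,dt$ over the trajectories with $|\vec u|\le1$ that have the same $T$ and the same end states. A maximizer exists by weak compactness.

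By the PMP [10], its control maximizes $\vec p_v\cdot\vec u$, where

$$\ddot{\vec p}_v=\frac{\partial\vec g}{\partial\vec r}\,\vec p_v+p_0\vec e,\qquad (p_0,\vec p_v)\not\equiv0.$$

At an accumulation point of zeros of $\vec p_v$, this function and its first two derivatives would vanish. That would give $p_0=0$ and then $\vec p_v\equiv0$. Hence $\vec p_v$ has finitely many zeros and $|\vec u|=1$ almost everywhere. The cost is unchanged, so $V_i$ is attained.

**Continuity in $b$.** The same compactness argument, applied with $b_n\to b$, shows that $V_i$ is lower semicontinuous. For upper semicontinuity, freeze the functions $p(\xi),q(\xi)$ of a minimizer and vary $(V,\lambda)$. The Jacobian considered above remains invertible for small $\eta$, so nearby values of $b$ are reached at nearby costs.

**Theorem 2.** *Under the assumptions of Theorem 1, the minima $V_1,V_2$ are attained and are continuous in $b$. Every minimizer of class $i$ has*

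$$T=\frac{m_0}{\eta\lambda_i}\big(1+O(\eta^2)\big),\qquad V_i=L-\tfrac32\langle x_i^2\rangle\eta^4+O(\eta^6).$$

*The explicit steering $\alpha=\eta^3a_i$ of Eq. (17) reaches the target at cost $V_i+O(\eta^8)$.*

The final mass thus has two peaks. By Theorem 1, any fixed $\lambda$ between them costs at least a constant times $\eta^2$ more.

The two altitude profiles have the same weighted mean, since $\langle x_1\rangle=\langle x_2\rangle=b$. To leading order, the better peak is the one whose altitude has the larger weighted variance.

### 2.5 Loss of the Closed-Loop Law

The pitch $\vartheta$ of [1, Eq. (32)] satisfies

$$v\sin(\gamma-\vartheta)=\frac{\sin\vartheta}{\sqrt{r(1-3\sin^2\vartheta)}},$$

where $\gamma$ is the flight path angle. With $\vartheta=\theta+\alpha$, this reads

$$S\sin\alpha=\sin\vartheta\,\Big[r-\frac{1}{\sqrt{r(1-3\sin^2\vartheta)}}\Big].$$

Substitute $\alpha=\eta^3a$ and divide by $\eta^3$. The resulting equation is smooth in $\eta^2$ and reduces to $Za=\frac32\varphi(x-\varphi^2)$ at $\eta=0$. By the implicit function theorem, the law has the form required for Eq. (20), with

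$$\bar a=a_i^C=\frac{3\varphi_i(x_i-\varphi_i^2)}{2\zeta}. \tag{21}$$

It remains to show that $a_i^C\ne a_i$. For a smooth function $a(s)$, define

$$\mathcal Ma=\Big[\frac{(\zeta a-\Lambda_i\varphi_i/2)'}{\lambda_i\omega\zeta}\Big]'-\frac{3x_i-\Lambda_i}{\zeta^2}.$$

Differentiating Eq. (17) gives $\mathcal Ma_i=0$. Using $x_i'=\lambda_i\omega\zeta\varphi_i$ and $\varphi_i'=\lambda_i(\zeta-2)\,\omega$, we find on the other hand

$$\mathcal Ma_i^C=-\frac{9\varphi_i^2}{\zeta^2}-\frac92\lambda_i\omega\varphi_i\,\frac{(2-\zeta)(4-\zeta)}{\zeta}.$$

At $s=0$ we have $\varphi_i=1$ and $\zeta<2$, so this expression is strictly negative. The two functions therefore differ.

**Theorem 3.** *Under the assumptions of Theorem 1, the two-unknown system of [1] has a solution with $\lambda=\lambda_i+O(\eta^2)$ for each of $i=1,2$. Its cost is*

$$V_i+d_i\eta^6+O(\eta^8),\qquad d_i=\tfrac12\|a_i^C-a_i\|^2>0.$$

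*Neither of these solutions is optimal. The one with the smaller $Y_i$ exceeds the global minimum by $|Y_1-Y_2|\eta^4+O(\eta^6)$.*

### 2.6 Two Global Optima

To compare the peaks, put

$$\hat A=\frac{A}{\langle A\rangle},\qquad \hat B=\frac{B}{\langle B\rangle},\qquad K=\frac{\langle A\rangle^2}{\langle B\rangle},\qquad \nu_i=\lambda_i\frac{\langle B\rangle}{\langle A\rangle},\qquad \beta=\frac bK.$$

Then $x_i=K(\nu_i\hat A-\nu_i^2\hat B)$, with $\nu_1+\nu_2=1$ and $\nu_1\nu_2=\beta$. Expanding the squares gives

$$Y_2-Y_1=\tfrac32K^2(\nu_2-\nu_1)\Big[\big\langle(\hat B-\hat A)^2\big\rangle-2\beta\big\langle\hat B(\hat B-\hat A)\big\rangle\Big]. \tag{22}$$

We have $\hat A\ne\hat B$, because $B'(0)=0\ne A'(0)$. The bracket therefore vanishes for at most one $b$. It changes sign in the admissible range when

$$0<\beta^*<\frac14,\qquad \beta^*=\frac{\langle(\hat B-\hat A)^2\rangle}{2\langle\hat B(\hat B-\hat A)\rangle}. \tag{23}$$

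Assume Eq. (23), and choose $I$ with $b^*=K\beta^*$ in its interior. By Theorem 2, the function

$$V_1-V_2=(Y_2-Y_1)\eta^4+O(\eta^6)$$

is continuous in $b$. Its leading coefficient has a simple zero at $b^*$, so it vanishes at some $b_\eta=b^*+O(\eta^2)$. The minimizers of both classes are then global minimizers.

An optimal $\lambda$ is never equal to $\bar\lambda$, and it lies on opposite sides of $\bar\lambda$ at the two ends of $I$. No choice of optimal level can therefore be continuous in $b$.

We finally check that Eq. (23) holds whenever $L=v_f-v_0$ is small, for any fixed $c$. By Eq. (6),

$$j=\frac{L}{4(1-v_0)-L}\in\Big(\frac13,1\Big].$$

As $L\to0$, the weight in $\langle\cdot\rangle$ becomes uniform in $\xi=s/L$. Normalized to unit mean, $A$ and $B$ become $2\xi$ and $3(1+j)\xi^2-4j\xi^3$, uniformly in $j$. Integration gives

$$\beta^*=\frac{14-21j+9j^2}{63-63j+18j^2}+o(1).$$

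Both polynomials are positive. Their ratio is below $1/4$ because $18j^2-21j-7<0$ on $[0,1]$. When $v_0+v_f=2$ we have $j=1$, and $\beta^*\to1/9$.

**Theorem 4.** *Under the assumptions of Theorem 1, suppose that Eq. (23) holds and that $b^*$ is interior to $I$. For every small $\eta$, some target $b_\eta=b^*+O(\eta^2)$ has two globally optimal thrust levels, whose ratio is*

$$\frac{1+\sqrt{1-4\beta^*}}{1-\sqrt{1-4\beta^*}}+O(\eta^2).$$

*No optimal thrust level depends continuously on $b\in I$. For each $c$, Eq. (23) holds for all speeds satisfying Eq. (6) with $v_f-v_0$ small enough. If $v_0+v_f=2$ and $v_f-v_0\to0$, the limiting ratio tends to $(7+3\sqrt5)/2$.*

## 3. Application

Theorems 1 to 4 do not say how small $\eta$ must be. This section exhibits a second thrust level directly in the example of [1].

### 3.1 Illustrative Example

The data of [1, §3.1] are as follows.

- The initial mass is 40000 kg and the exhaust velocity is 3432.3 m/s.
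- The initial orbit has apsidal altitudes 400 km and −5000 km, and ignition occurs at anomaly 169 deg.
- The target has apsidal altitudes 36000 km and 250 km.
- The Earth radius is 6378.137 km and $\mu=398600.5$ km³/s².

The published optimum is 7898.4 kg, at 131.296 kN.

We take 7.7 km/s as the unit of speed. The reference radius is then 6722.896 km and the unit of time is 873.103 s. Table 1 gives the data in these units.

| Quantity | Value | Quantity | Value |
|---|---|---|---|
| $Z_0$ | 1.5870997 | $r_0$ | 0.973187 |
| $Z_f$ | 2.3102461 | $\theta_0$ | 0.136732 |
| $c$ | 0.4457532 | $k_f-k_0$ | 0.000217 |
| $\ell=L/c$ | 1.622302 | $m_0e^{-\ell}$ | 7897.75 kg |

Table 1: Scaled data

We steer with $\alpha=0$ and stop when $Z=Z_f$. Put $X=r-1$, $z=(Z-Z_0)/c\in[0,\ell]$ and $\tau=c\varepsilon$. The thrust is $T=157.25\text{ kN}/\tau$, and we consider $0.306\le\tau\le0.34$. Eq. (4) becomes

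$$\frac{dX}{dz}=\tau\omega Z\sin\theta,\qquad \frac{d\theta}{dz}=\tau e^{-z}H,\qquad \frac{dk}{dZ}=\frac{2X+X^2-kD/Z}{S^2}. \tag{24}$$

Here $H$ is the bracket of Eq. (4) multiplied by $\omega e^zZ/S$.

**Enclosure of the trajectory.** As long as $|X|\le0.027$ and $0\le\theta\le0.137$, we have

$$2.947X^2\le D\le3.056X^2,\qquad 1\le S/Z\le1.00045,\qquad 1\le\omega e^z\le1.00074,$$

together with $\sin\theta\ge0.9968\,\theta$ and $1-\cos\theta\le0.0094$. The identity $r-r^{-2}=3X/r+X^3/r^2$ then gives

$$\Big|H+2-\cos\theta\,\Big[Z+\frac Xr\Big(\frac3Z-Z\Big)\Big]\Big|\le0.0012.$$

Also $|X/r|\le0.0278$ and $|3/Z-Z|\le0.304+0.44z$. Therefore

$$-0.438+0.428z\le H\le-0.402+0.459z.$$

Integration yields $\theta_-\le\theta\le\theta_+$, where

$$\begin{aligned}
\theta_-&=\theta_0-\tau\big[0.428\,ze^{-z}+0.010(1-e^{-z})\big],\\
\theta_+&=\theta_0-\tau\big[0.459\,ze^{-z}-0.057(1-e^{-z})\big].
\end{aligned} \tag{25}$$

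We will also use the function

$$P=1-e^{-z}-(1-e^{-\ell})\frac z\ell.$$

It is nonnegative, it vanishes at both ends, and $\int_0^\ell(dP/dz)^2dz<0.08349$. The integrals needed below are elementary and are listed in Table 2.

| $f$ | Lower bound on $\int_0^\ell e^{-z}\theta_-f\,dz$ | Upper bound on $\int_0^\ell e^{-z}\theta_+f\,dz$ |
|---|---|---|
| $Z$ | not needed | $0.2036-0.148\,\tau$ |
| $\ell-z$ | $0.11208-0.08002\,\tau$ | $0.11209-0.06895\,\tau$ |
| $P$ | $0.011414-0.010944\,\tau$ | not needed |

Table 2: Integrals of the bounds in Eq. (25)

On $[0,\ell]$ we have $\theta_->0.07$ and $\theta_+\le\theta_0$. Thus $X$ increases from $-0.026813$, and the first row of Table 2 gives $X<0.026$. The trajectory never reaches the boundary of the assumed region, so the enclosure holds on all of $[0,\ell]$.

**Reaching the target.** In this region

$$k=r\,\frac SZ\cos\theta-\frac{r^2-1}{Z}\in[0.92,1.07].$$

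Eq. (24) then shows that $Z^2\,dk/dZ-2X$ lies between $-1.2X^2$ and $0$. Integrating $2X/Z^2$ by parts gives

$$k(\ell)-k_0=\frac{2c\tau}{Z_f}\int_0^\ell(\ell-z)\,\omega\sin\theta\,dz+\frac{2(r_0-1)L}{Z_0Z_f}-R,\qquad 0\le R\le0.0002.$$

Here $2c/Z_f=0.38589$, and the middle term equals $-0.010577$. The second row of Table 2 yields

$$k(\ell)-k_0<0.00019\ \text{ at }\tau=0.306,\qquad k(\ell)-k_0>0.00030\ \text{ at }\tau=0.34.$$

The required value 0.000217 lies in between. By continuity, some $\tau$ in this interval reaches the target orbit exactly.

**Final mass.** Since $P$ vanishes at both ends,

$$\int\Big(\frac{dP}{dZ}-\frac PZ\Big)^2dZ=\int\Big(\frac{dP}{dZ}\Big)^2dZ<\frac{0.08349}{c}.$$

Integration by parts and the last row of Table 2 give, throughout the range of $\tau$,

$$-\int\frac XZ\Big(\frac{dP}{dZ}-\frac PZ\Big)dZ=\int_0^\ell\frac{dX}{dz}\,\frac PZ\,dz\ge0.9968\,\tau(0.011414-0.010944\,\tau)>0.00245.$$

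By the Cauchy–Schwarz inequality, $\int X^2Z^{-2}dZ>3.2\times10^{-5}$. Finally,

$$L-V=\int\frac{D}{S(S+Z)}\,dZ\ge1.472\int\frac{X^2}{Z^2}\,dZ>4.7\times10^{-5}.$$

The final mass $m_0e^{-\ell}e^{(L-V)/c}$ therefore exceeds 7898.56 kg.

**Theorem 5.** *In the GTO example of [1], some constant thrust between 462 and 514 kN reaches the target exactly with a final mass greater than 7898.5 kg. The altitude increases throughout the burn.*

### 3.2 Sensitivity to the Thrust Level

The proved gain over the published 7898.4 kg is only about a tenth of a kilogram, but it is obtained with an engine at least 3.5 times larger. This level lies far outside the range swept in [1].

The problem of [1] places no upper bound on the thrust, so the new transfer is admissible there. Its final acceleration is around 6 g, and engine mass or structural loads may well favor the smaller engine. Theorem 5 does not assert that the new transfer is the global optimum of the example.

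## 4. Conclusion

For the shallow planar missions with an altitude floor considered here, the possible improvement of the closed-loop solution of [1] has been determined. At either performance peak, better steering saves exactly order $\eta^6$, and an explicit correction recovers this saving up to $O(\eta^8)$. Changing peak can save order $\eta^4$ and can change the thrust by a large factor.

When Eq. (23) holds, the two peaks are both globally optimal for some target, and the optimal level is discontinuous in the perigee altitude. In practice, a solver for the two-unknown system should be started from both roots of Eq. (9), and the two results compared.

## Acronyms

| | |
|---|---|
| GTO | Geostationary Transfer Orbit |
| PMP | Pontryagin Maximum Principle |
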